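# A SHORT CONVERGENCE PROOF FOR THE VARIABLE-METRIC DISCRETE EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Budak and Nichiporchuk is proved by comparing two quadratic functions. Their statement omits a condition on the step lengths, and we supply the weakest possible one: under their hypotheses, if a saddle point exists and $\sum\alpha_k^2=\infty$, the whole sequence converges to a saddle point. For steps bounded away from zero, a separate argument shows that all limit points are saddle points even when solvability is not assumed.

**Keywords:** saddle point, extragradient method, variable metric.

## 1. Introduction

Korpelevich's extragradient method [1] finds saddle points of smooth convex–concave functions without strong convexity or concavity. Budak and Nichiporchuk [2] let the metric change from one iteration to the next. Their Theorem 1 asserts that all limit points of the resulting sequence are saddle points.

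Their proof uses two assumptions that the statement does not list: a saddle point exists, and a limit $\alpha'$ of the step lengths is positive. If the steps may decrease arbitrarily fast, the assertion is false. We keep the first assumption and replace the second by the weaker condition $\sum\alpha_k^2=\infty$, familiar from the proximal point method [3]. An example shows that this condition cannot be relaxed.

The shortest earlier route known to us is to adapt the fixed-metric proof [1], [4, Sec. 12.1]. One expands squared distances and regroups the scalar products from two projection inequalities. One then passes to the limit in the projection equation and applies the fixed-point criterion of optimality. With a variable metric, that passage also requires limits of the matrices and of the steps, and continuity of the projection with respect to the matrix. A general theory of distance estimates in variable metrics is developed in [5].

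We regard the two half-steps as minimizations of two quadratic functions, normalized to agree at the predictor point. The distance estimate then follows in two lines from their values. The estimate itself is of Korpelevich's type, and the idea of comparing two proximal problems with a common center appears in Nemirovski [6, Lemma 3.1]. Next we take a limit in one scalar inequality along one subsequence. This removes the limits of matrices and steps, the continuity of the projection, and the fixed-point criterion.

Section 2 contains the complete proof and the example. Section 3 is a supplement, not used in that proof, which treats a case not considered in the proof in [2]: problems that may have no solution.

## 2. Convergence of the Variable-Metric Discrete Extragradient Method

Let $X,Y\subseteq\mathbb R^n$. We seek $(x_*,y^*)\in X\times Y$ such that

$$f(x_*,y)\leqslant f(x_*,y^*)\leqslant f(x,y^*)\quad\forall x\in X,\ \forall y\in Y.\tag{1}$$

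The method of [2] uses steps $\alpha_k>0$ and symmetric positive definite matrices $G(x_k)$, $G(y_k)$. Put

$$Z=X\times Y,\qquad z=(x,y),\qquad F(z)=\big(f'_x(x,y),-f'_y(x,y)\big),$$

$$H_k=\operatorname{diag}\big(G(x_k),G(y_k)\big),\qquad \|z\|_k^2=\langle H_kz,z\rangle .$$

Let $P_k$ be the projection on $Z$ in the norm $\|\cdot\|_k$. It acts on $x$ and $y$ separately, so the four formulas of the method become

$$\bar z_k=P_k\big(z_k-\alpha_kH_k^{-1}F(z_k)\big),\qquad z_{k+1}=P_k\big(z_k-\alpha_kH_k^{-1}F(\bar z_k)\big).\tag{2}$$

Up to additive constants, the squared distances minimized in (2) are

$$\begin{aligned}\psi_k(v)&=\|v-z_k\|_k^2+2\alpha_k\langle F(z_k),v-\bar z_k\rangle,\\ \varphi_k(v)&=\|v-z_k\|_k^2+2\alpha_k\langle F(\bar z_k),v-\bar z_k\rangle.\end{aligned}$$

Thus $\bar z_k$ minimizes $\psi_k$ on $Z$, and $z_{k+1}$ minimizes $\varphi_k$ on $Z$. We need one standard property of such minima.

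**Lemma 1.** *Let $w$ minimize $h(v)=\|v-z_k\|_k^2+2\langle g,v\rangle+c$ on a convex set $Z$. Then for all $v\in Z$*

$$\langle H_k(w-z_k)+g,\,v-w\rangle\geqslant0,\tag{3}$$

$$h(v)\geqslant h(w)+\|v-w\|_k^2.\tag{4}$$

**Proof.** For $0<t\leqslant1$,

$$0\leqslant h(w+t(v-w))-h(w)=2t\langle H_k(w-z_k)+g,v-w\rangle+t^2\|v-w\|_k^2 .$$

Dividing by $t$ and letting $t\to0$ gives (3). Then $t=1$ gives (4). Q.E.D.

Conditions 1–5 below are those of [2].

**Theorem 1.** *Suppose that:*

1. *$X$ and $Y$ are closed and convex;*
2. *on $X\times Y$, the function $f$ is convex in $x$ and concave in $y$;*
3. *for any two points $(x,y)$, $(x',y')$ of $X\times Y$,*
$$\|f'_x(x,y)-f'_x(x',y')\|\leqslant L_1(\|x-x'\|+\|y-y'\|),$$
$$\|f'_y(x,y)-f'_y(x',y')\|\leqslant L_2(\|x-x'\|+\|y-y'\|);$$
4. *for some positive $m_1,m_2,M_1,M_2$ and all $k$, in the sense of quadratic forms,*
$$m_1I\leqslant G(x_{k+1})\leqslant G(x_k)\leqslant M_1I,\qquad m_2I\leqslant G(y_{k+1})\leqslant G(y_k)\leqslant M_2I;$$
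5. *for some $\varepsilon>0$ and all $k$, we have $m_i-4\alpha_kL\geqslant\varepsilon$, $i=1,2$, where $L=\max(L_1,L_2)$.*

*If problem (1) has a solution and*

$$\sum_{k=0}^\infty\alpha_k^2=\infty,\tag{5}$$

*then, from any $z_0\in Z$, the sequence $z_k=(x_k,y_k)$ defined by (2) converges to a saddle point. In particular, all its limit points solve (1).*

**Proof.** Let $m=\min(m_1,m_2)$ and $M=\max(M_1,M_2)$. Conditions 3–5 give

$$\|F(z)-F(v)\|\leqslant2L\|z-v\|,\qquad mI\leqslant H_{k+1}\leqslant H_k\leqslant MI,\qquad4\alpha_kL\leqslant m.\tag{6}$$

For $z=(x,y)$ and $v=(x',y')$ in $Z$, the tangent inequalities for the convex functions $f(\cdot,y)$ and $-f(x,\cdot)$ add up to

$$\langle F(z),v-z\rangle\leqslant f(x',y)-f(x,y').\tag{7}$$

Hence the left-hand side is nonpositive whenever $v$ is a saddle point. If, for a given $z$, it is nonnegative for all $v\in Z$, then $z$ is a saddle point: take $x'=x$ and then $y'=y$.

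Let $u$ be any saddle point, and put $a_k=\|\bar z_k-z_k\|_k$, $b_k=\|z_{k+1}-\bar z_k\|_k$. Then $\psi_k(\bar z_k)=a_k^2$, and by (6)

$$|\varphi_k(z_{k+1})-\psi_k(z_{k+1})|\leqslant4\alpha_kL\|\bar z_k-z_k\|\,\|z_{k+1}-\bar z_k\|\leqslant a_kb_k .$$

Using $\langle F(\bar z_k),u-\bar z_k\rangle\leqslant0$ and applying (4) once to each function, we find

$$\|u-z_k\|_k^2\geqslant\varphi_k(u)\geqslant\varphi_k(z_{k+1})+\|u-z_{k+1}\|_k^2,$$

$$\varphi_k(z_{k+1})\geqslant\psi_k(z_{k+1})-a_kb_k\geqslant a_k^2+b_k^2-a_kb_k\geqslant\tfrac34a_k^2 .$$

Since $H_{k+1}\leqslant H_k$, it follows that

$$\|u-z_{k+1}\|_{k+1}^2+\tfrac34a_k^2\leqslant\|u-z_k\|_k^2.\tag{8}$$

Therefore $\{z_k\}$ is bounded and $\sum a_k^2<\infty$. By (5), $\liminf a_k/\alpha_k=0$. Choose a subsequence along which $a_k/\alpha_k\to0$ and $z_k\to z'\in Z$. Along it also $\bar z_k\to z'$, because $a_k\to0$. Inequality (3) for $\psi_k$ gives

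$$\langle F(z_k),v-\bar z_k\rangle\geqslant-\frac{a_k}{\alpha_k}\sqrt M\,\|v-\bar z_k\|\quad\forall v\in Z.$$

In the limit, $\langle F(z'),v-z'\rangle\geqslant0$ for all $v\in Z$, so $z'$ is a saddle point. By (8) with $u=z'$, the numbers $\|z'-z_k\|_k$ do not increase. They tend to zero along the subsequence, and hence $z_k\to z'$. Q.E.D.

**Example.** Condition (5) is necessary in the following sense: for every positive sequence with $\sum\alpha_k^2<\infty$, the conclusion fails for some solvable problem satisfying conditions 1–5. We use the standard bilinear test function (compare [7] for the stochastic method).

Take $X=Y=\mathbb R$, $G\equiv1$ and $f(x,y)=Lxy$, with $L>0$ so small that $\beta_k=L\alpha_k\leqslant1/5$ for all $k$. Conditions 1–5 hold with $\varepsilon=1/5$, and the origin is the only saddle point. Identifying $(x,y)$ with $x+iy$, we obtain

$$z_{k+1}=(1+i\beta_k-\beta_k^2)z_k,\qquad|z_{k+1}|^2=(1-\beta_k^2+\beta_k^4)|z_k|^2 .$$

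If $z_0\ne0$, then $|z_k|$ has a finite positive limit, since $\sum\beta_k^2<\infty$. So limit points exist, and none of them is a saddle point.

## 3. Problems Not Assumed to Have a Saddle Point

The assertion about limit points is meaningful even if (1) has no solution. We prove it in that generality for steps bounded away from zero, and make no claim about unsolvable problems with $\inf\alpha_k=0$. Inequality (10) below adapts to a variable metric the monotonicity of the tangent residual, found by Cai, Oikonomou, and Zheng [8].

**Theorem 2.** *Suppose that conditions 1–5 hold and $\alpha=\inf\alpha_k>0$. Then, for any $z_0\in Z$, every limit point of $\{z_k\}$ solves (1). In particular, if (1) has no solution, then $\|z_k\|\to\infty$.*

**Proof.** Relations (6) and (7) remain valid. For $z\in Z$, let $A(z)$ be the set of vectors $r$ such that $\langle r-F(z),v-z\rangle\leqslant0$ for all $v\in Z$. It contains $F(z)$, and (7) holds with any $r\in A(z)$ in place of $F(z)$. Interchanging $z$ and $v$ and adding, we get

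$$\langle r-s,z-v\rangle\geqslant0\quad\text{for } r\in A(z),\ s\in A(v).\tag{9}$$

Put $B_k=H_k^{-1}$, $p_k=(z_k-\bar z_k)/\alpha_k$, $q_k=(z_k-z_{k+1})/\alpha_k$, and

$$r_0=F(z_0),\qquad r_{k+1}=H_kq_k+F(z_{k+1})-F(\bar z_k).$$

Inequality (3) for $\varphi_k$ shows that $r_{k+1}\in A(z_{k+1})$, and (6) gives $\|B_kr_{k+1}-q_k\|_k\leqslant\frac12\|p_k-q_k\|_k$. The inclusion $r_k\in A(z_k)$, inequality (3) for $\psi_k$, and (9) yield, respectively,

$$\langle r_k-F(z_k),p_k\rangle\geqslant0,\qquad\langle F(z_k)-H_kp_k,p_k-q_k\rangle\geqslant0,\qquad\langle F(z_k)-r_{k+1},q_k\rangle\geqslant0.$$

In the sum of these inequalities $F(z_k)$ cancels. Twice the sum can be written as

$$\|B_kr_k\|_k^2-\|B_kr_{k+1}\|_k^2\geqslant\|B_kr_k-p_k\|_k^2+\|p_k-q_k\|_k^2-\|B_kr_{k+1}-q_k\|_k^2 .$$

The right-hand side is at least $\delta_k=\|B_kr_k-p_k\|_k^2+\frac34\|p_k-q_k\|_k^2$.

Since $M^{-1}I\leqslant B_k\leqslant B_{k+1}\leqslant m^{-1}I$, the matrices $B_k$ converge to a positive definite matrix $B$. The numbers $\eta_k=M\operatorname{tr}(B_{k+1}-B_k)\geqslant0$ are summable, and $B_{k+1}\leqslant(1+\eta_k)B_k$. For $\rho_k=\|B_kr_k\|_k^2=\langle B_kr_k,r_k\rangle$ we thus have

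$$\rho_{k+1}\leqslant(1+\eta_k)(\rho_k-\delta_k).\tag{10}$$

The ratios $\rho_k/\prod_{j<k}(1+\eta_j)$ do not increase, so $\rho_k$ converges, and then (10) gives $\delta_k\to0$. Consequently $\{r_k\}$ is bounded, and the differences between $B_kr_k$, $p_k$, $q_k$, $B_kr_{k+1}$ tend to zero. In particular,

$$r_{k+1}-r_k\to0,\qquad z_k-z_{k+1}=\alpha_k\big(Br_k+o(1)\big).\tag{11}$$

Let $z_{k_i}\to z'$. Passing to a further subsequence, we may assume that $r_{k_i}\to r$, and then $r\in A(z')$. Fix $l\geqslant0$ and $j\geqslant1$, and put $t_i=\alpha_{k_i}+\dots+\alpha_{k_i+j-1}\geqslant j\alpha$. By (11), as $i\to\infty$,

$$r_{k_i+j}\to r,\qquad z_{k_i+j}=z_{k_i}-t_i\big(Br+o(1)\big).$$

Apply (9) to the iterates with indices $l$ and $k_i+j$, divide by $t_i$, and let $i\to\infty$:

$$\langle r_l-r,Br\rangle\geqslant-\frac{\|r_l-r\|\,\|z_l-z'\|}{j\alpha}.$$

As $j$ is arbitrary, $\langle Br_l,r\rangle\geqslant\langle Br,r\rangle$ for every $l$. If $r\neq0$, then (11) gives

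$$\langle z_l-z_{l+1},r\rangle\geqslant\tfrac12\alpha\langle Br,r\rangle>0$$

for all large $l$. Thus $\langle z_l,r\rangle\to-\infty$, which contradicts $z_{k_i}\to z'$. Hence $r=0$, that is, $\langle F(z'),v-z'\rangle\geqslant0$ for all $v\in Z$. By (7), $z'$ is a saddle point. Q.E.D.
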